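# Inverse Problems for the Augustin Capacity and Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functions of the order that arise as the Augustin capacity of a channel with a constraint set are characterized, and each is shown to arise from a single cost constraint. In particular, the Augustin capacity can be bounded and still jump at order one, which settles a question of Nakiboğlu. On compact intervals of orders below one, the curves of probability measures that arise as Augustin centers, up to an independent uniform component, are characterized as well. Among the curves containing no singular pair, convex constraint sets produce exactly those that are 1/2-Hölder for the Hellinger distance. Unconstrained channels produce exactly those of finite Hellinger energy. On compact intervals of orders above one, the energy is shown to be finite for every convex constraint set whose capacity is finite beyond the interval. For curves on a finite set, one inequality then characterizes the capacity and center jointly, up to an additive constant in the capacity. The densities of the unconstrained center are proved to be absolutely continuous in the order on compact intervals beyond which the capacity is finite. A monotonicity conjecture that would have implied their continuity is disproved.

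## 1 Introduction

The Shannon capacity of a channel $W$ is the value of a game in which one player chooses an input distribution and the other chooses an output distribution. Replacing the Kullback-Leibler divergence in this game with the order $\alpha$ Rényi divergence gives the Augustin capacity for a constraint set $\mathcal A$:

$$
C_{\alpha,W,\mathcal A}=\sup_{p\in\mathcal A}\inf_q\sum_xp(x)D_\alpha(W(x)\|q).\tag{1}
$$

Nakiboğlu [1] proved, for every channel and every convex $\mathcal A$, that

$$
C_{\alpha,W,\mathcal A}=\inf_q\sup_{p\in\mathcal A}\sum_xp(x)D_\alpha(W(x)\|q).\tag{2}
$$

When this value is finite, the infimum is attained by a unique probability measure $q_{\alpha,W,\mathcal A}$, the Augustin center.

A channel and a convex constraint set thus produce a function $\alpha\mapsto C_{\alpha,W,\mathcal A}$ and a curve $\alpha\mapsto q_{\alpha,W,\mathcal A}$. Their dependence on the order matters in channel coding. The rate selects an order in the sphere packing and strong converse exponents [5], and the center of that order is the output distribution against which codes are tested [3], [7]. Several properties of the function and the curve are established in [1]. We ask the inverse question: *which functions are Augustin capacities, and which curves are Augustin centers?*

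For the capacity, the properties in [1] turn out to be a complete list, apart from an evident positivity condition. For the center, the answer depends on the order and on the presence of a constraint. It is simplest for a curve $\{\mu_\alpha\}_{\alpha\in[a,b]}$ of strictly positive probability mass functions on a finite set. We allow an independent uniform component in the output and require the capacity to be finite at some order beyond $b$. Such a curve is then a curve of centers exactly under the following conditions.

| | No constraint | Some convex constraint set |
|---|---|---|
| $0<a<b<1$ | finite energy | 1/2-Hölder |
| $1<a<b$ | finite energy | finite energy |

Finite energy means that the curve is absolutely continuous for the Hellinger distance and has an integrable Fisher information, with the order as the parameter. In three of the four cases the center is therefore differentiable at almost every order. In the fourth it can be nowhere differentiable. Our results for orders below one hold on arbitrary measurable spaces.

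We fix the notation in §1.1 and the model in §1.2. In §1.3 we list the results and relate them to earlier work.

### 1.1 Notational Conventions

The probability measures on a measurable space $\mathcal Z$ form the set $\mathcal P(\mathcal Z)$. The finitely supported probability mass functions on a set $\mathcal X$ form the set $\mathscr P(\mathcal X)$. We write $\delta_z$ for a point mass, $\hbar$ for the Shannon entropy, $\|\cdot\|$ for the total variation norm, and $\lambda$ for the Lebesgue measure on $[0,1)$. The symbols $\wedge$ and $\vee$ denote infima and suprema, of numbers or of measures. We set $0\cdot\infty=0$. The letter $K$ denotes a finite positive constant that may change from line to line.

Orders belong to $\mathbb R_+=(0,\infty)$, and $[a,b]$ is an interval of orders with $a<b$. We use two reparametrizations of the order:

$$
\tau_\alpha=\frac{\alpha}{1-\alpha}\quad(\alpha<1),\qquad s_\alpha=\frac{\alpha}{\alpha-1}\quad(\alpha>1).
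$$

We put $\tau_\alpha=\infty$ for $\alpha\ge1$. Note that $s_\alpha$ is decreasing and that $(\ln\tau_\alpha)'\ge4$ on $(0,1)$.

### 1.2 Channel Model

As in [1], a channel is any function $W:\mathcal X\to\mathcal P(\mathcal Y)$. A constraint set is a nonempty $\mathcal A\subset\mathscr P(\mathcal X)$. The sum in (1) is denoted by $D_\alpha(W\|q|p)$, and its infimum over $q$ is the Augustin information $I_\alpha(p;W)$.

We write $C_\alpha$ and $q_\alpha$ when $W$ and $\mathcal A$ are understood. The unconstrained capacity, for $\mathcal A=\mathscr P(\mathcal X)$, is $C_{\alpha,W}$. A single cost constraint is a set $\{p:\mathbf E_p[\rho]\le\varrho\}$ with $\rho:\mathcal X\to[0,\infty)$, and its capacity is $C_{\alpha,W,\varrho}$.

**Definition 1.** A channel with output space $\mathcal Z\times[0,1)$ and a convex constraint set *realize* a curve $\mu:[a,b]\to\mathcal P(\mathcal Z)$ iff $C_\eta<\infty$ for some $\eta>b$ and

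$$
q_\alpha=\mu_\alpha\otimes\lambda\qquad\forall\alpha\in[a,b].
$$

The factor $\lambda$ changes no divergence between members of the curve. It leaves room for a large capacity when $\mathcal Z$ is small. It also excludes nothing: replacing each $W(x)$ by $W(x)\otimes\lambda$ preserves the capacities and replaces $q_\alpha$ by $q_\alpha\otimes\lambda$.

### 1.3 Previous Work and Main Contributions

Augustin [4] established the continuity of the center for orders up to one and bounded costs. General channels are treated in [2] without constraints and in [1] with convex constraints. For a specific channel, the dependence of the optimal output density on an amplitude constraint is studied in [8]. We know of no earlier treatment of the inverse problems.

**I.** Theorem 1 characterizes the functions $\alpha\mapsto C_{\alpha,W,\mathcal A}$. The necessity of its conditions is essentially [1, Lemma 23], and constant functions are realized in [1, Example 1]. We prove sufficiency, using one cost constraint.

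**II.** After [1, Lemma 23], it is asked whether the capacity is right continuous at order one whenever it is finite at a greater order. It is not: both the capacity and the center can jump there (Example 1). For convex constraint sets, Theorem 4 gives continuity under a third moment hypothesis. The hypothesis of [1, Lemma 23-(e)] amounts to an exponential moment. The recent continuity theorems at order one in [9], [10] concern a different quantity, the regularized divergence of finite dimensional quantum channels.

**III.** Above order one, Theorem 2 bounds the Kullback-Leibler divergence between two centers by the gap between the capacity and its tangent. It applies to every convex constraint set whose capacity is finite beyond the interval considered. It sharpens [1, Lemma 24] and implies finite energy. For curves on a finite set the inequality is also sufficient, once a constant is added to the capacity.

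**IV.** On compact intervals below one, Theorems 3 and 5 characterize the realizable curves with and without constraints. The modulus of continuity implied by [1, Lemma 24] is exact in the first case. In the second it must be replaced by finite energy. The main tool is Lemma 7, which extends the lower bounds of [1, Lemma 13] to two different orders.

**V.** It is conjectured in [2, Conjecture 1] that the unconstrained centers, multiplied by suitable scalars, are nondecreasing in the order. It is noted there that this would make their densities continuous in the order almost everywhere. Example 2 disproves the conjecture. Theorem 6 nevertheless proves the absolute continuity of the densities, on compact intervals beyond which the capacity is finite. For intervals not containing one, it also determines the worst-case growth of $\|\bigvee_\alpha q_\alpha\|$ with the unconstrained capacity.

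## 2 Preliminaries

The new lemmas of this section are proved in Appendix A.

### 2.1 The Rényi Divergence and Augustin's Information Measures

In terms of densities, $D_\alpha(w\|q)=\frac1{\alpha-1}\ln\int w^\alpha q^{1-\alpha}$ for $\alpha\ne1$, and $D_1$ is the Kullback-Leibler divergence. The Hellinger distance $H$ is given by $H^2(w,q)=\int(\sqrt w-\sqrt q)^2$.

We use the following facts from [6]. The divergence is nondecreasing and left continuous in the order, and $D_\alpha/\tau_\alpha$ is nonincreasing on $(0,1)$. It is additive on products, does not increase under marginalization, and is lower semicontinuous for total variation. Since $D_{1/2}=-2\ln(1-H^2/2)$, these facts give

$$
D_\alpha\ge(\alpha\wedge1)H^2\quad(\alpha>0),\qquad D_\alpha\le\frac{-2\ln(1-H^2/2)}{1-\alpha}\quad(\alpha<1).\tag{3}
$$

If $\beta>1$ and $D_1(v\|w)<\infty$, then [6, Thm. 30] gives

$$
D_\beta(w\|q)\ge D_1(v\|q)-s_\beta D_1(v\|w).\tag{4}
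$$

**Lemma 1** ([1, Thm. 1, Lemmas 13, 16, 23, 24]).

(a) The infimum defining $I_\alpha(p;W)$ is attained by a unique $r=q_{\alpha,p}$, the Augustin mean. If $p(x)>0$, then $W(x)$ has a bounded density $\ell_x$ with respect to $r$. The tilted probability measures $V(x)\propto\ell_x^\alpha r$ satisfy $\sum_xp(x)V(x)=r$. If $\alpha>1$, then
$$I_\alpha(p;W)=I_1(p;V)-s_\alpha D_1(V\|W|p).$$

(b) If $\mathcal A$ is convex, then (2) holds. If also $C_\alpha<\infty$, then $q_\alpha$ is the only minimizer in (2), and $\|q_{\alpha,p_n}-q_\alpha\|\to0$ whenever $p_n\in\mathcal A$ and $I_\alpha(p_n;W)\to C_\alpha$.

(c) For every $\mathcal A$, $C_\alpha$ is nondecreasing and lower semicontinuous, $C_\alpha/\tau_\alpha$ is nonincreasing on $(0,1)$, and $(\alpha-1)C_\alpha$ is convex on $(1,\infty)$.

(d) If $\mathcal A$ is convex, $\alpha<\beta$, and $C_\beta<\infty$, then $D_{\alpha\wedge1}(q_\alpha\|q_\beta)\le C_\beta-C_\alpha$.

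By part (c), a capacity that is finite at one order in $(0,1)$ is finite at all of them.

### 2.2 Curves of Probability Measures

**Definition 2.** The *energy* of a curve $\mu:[a,b]\to\mathcal P(\mathcal Z)$ is

$$
\mathcal E(\mu)=\sup_{a=\alpha_0<\dots<\alpha_n=b}\ \sum_{i=1}^n\frac{H^2(\mu_{\alpha_{i-1}},\mu_{\alpha_i})}{\alpha_i-\alpha_{i-1}}.
$$

The curve is *1/2-Hölder* iff $H^2(\mu_\alpha,\mu_\beta)\le K|\alpha-\beta|$ for some $K$ and all $\alpha,\beta$. It is *nonsingular* iff no two of its members are mutually singular.

Refining a partition does not decrease the sum, by the triangle and Cauchy-Schwarz inequalities. A finite energy equals one quarter of the integral of the Fisher information, as the proof of the next lemma shows. That lemma also holds for $a=0$.

**Lemma 2.** Let $\mu$ be a curve on $[a,b]$.

(a) If $\mathcal E(\mu)<\infty$, then the $\mu_\alpha$ have densities, with respect to a common probability measure, that are absolutely continuous in $\alpha$ at every point of $\mathcal Z$. Moreover,
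$$\Big\|\bigvee_\alpha\mu_\alpha\Big\|\le1+\sqrt{(b-a)\mathcal E(\mu)}.$$

(b) If $\mathcal E(\mu)<\infty$ and $K>0$, then there are bounded families $u_t,v_t\ge0$ such that
$$u_t+v_t\beta+KH^2(\mu_t,\mu_\beta)\le u_\beta+v_\beta\beta\qquad\forall t,\beta\in[a,b].$$

(c) If $\mu$ is nonsingular and continuous for $H$, then for every $\eta<1$ there is a $K$ such that

$$
D_\eta(\mu_\alpha\|\mu_\beta)\le KH^2(\mu_\alpha,\mu_\beta)\qquad\forall\alpha,\beta\in[a,b].\tag{5}
$$

### 2.3 Shift Invariant Families

Our channels are assembled from cyclic shifts, like the examples in [1] and [2, §V-B]. In these constructions, a *density* is a probability density $w$ on $[0,1)$. We write $w^x$ for the measure with density $w(y-x\bmod1)$, and we put $\Delta_w(\beta)=D_\beta(w^0\|\lambda)$. Then

$$
D_\beta(\nu\otimes w^x\|\mu\otimes\lambda)=D_\beta(\nu\|\mu)+\Delta_w(\beta).\tag{6}
$$

**Lemma 3.** Let $q$ be a probability measure on $\mathcal Z\times[0,1)$ with first marginal $q_{\mathcal Z}$. For every $\nu\in\mathcal P(\mathcal Z)$, density $w$, and order $\beta$,

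$$
\sup_{x\in[0,1)}D_\beta(\nu\otimes w^x\|q)\ge D_\beta(\nu\|q_{\mathcal Z})+\Delta_w(\beta).
$$

**Lemma 4.** Let $u,v\ge0$ and $R,E>0$.

(a) Some density satisfies $\Delta_w(\beta)=u+v\beta$ for all $\beta$.

(b) Some density satisfies $\Delta_w(\beta)\le R\wedge\tau_\beta E$ for all $\beta$, and $\Delta_w(\beta)\ge(R\wedge\tau_\beta E)-\frac{\ln2}{1-\beta}$ for $\beta<1$.

(c) If $E\ge\ln2$, then some density satisfies $\Delta_w(\beta)\le\tau_\beta\ln2$ for $\beta<1$, and
$$R-s_\beta E\le\Delta_w(\beta)\le(R-s_\beta E)^++s_\beta\ln2\qquad\forall\beta>1.$$

## 3 The Augustin Capacity

This section solves the inverse problem for the capacity and extracts a construction that we use for the centers. The proofs are in Appendix B.

**Definition 3.** A function $f:\mathbb R_+\to(0,\infty]$ is *admissible* iff it is nondecreasing and lower semicontinuous, $f(\alpha)/\tau_\alpha$ is nonincreasing on $(0,1)$, and $(\alpha-1)f(\alpha)$ is convex on $(1,\infty)$.

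**Theorem 1.** For any $f:\mathbb R_+\to[0,\infty]$, the following are equivalent.

(i) Some channel and constraint set satisfy $C_{\alpha,W,\mathcal A}=f(\alpha)$ for all $\alpha$.

(ii) Some channel with output space $[0,1)$ and a single cost function satisfies $C_{\alpha,W,\varrho}=\varrho f(\alpha)$ for all $\alpha$ and all $\varrho>0$.

(iii) The function $f$ is admissible or identically zero.

Admissibility relates the orders on the two sides of one only through monotonicity. The capacity can therefore jump by any amount immediately to the right of one.

The proof uses expensive input letters with small probabilities. By the next lemma, such letters approximate any admissible function at a chosen order without exceeding it at any other.

**Lemma 5.** Let $f$ be admissible, $z<f(\alpha)$, and $\epsilon_0>0$. There are a density $w$ and an $\epsilon\in(0,\epsilon_0]$ such that $\epsilon\Delta_w\le f$ on $\mathbb R_+$ and $\epsilon\Delta_w(\alpha)>z$.

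A constraint set can tie these letters to any input distribution. This adds an admissible function of our choice to the payoff of that distribution.

**Lemma 6.** For each $t$ in a nonempty set, let $f_t$ be admissible and let $p_t\in\mathscr P(\mathcal P(\mathcal Z))$. Define

$$
S_\beta(\mu)=\sup_t\Big[f_t(\beta)+\sum_\nu p_t(\nu)D_\beta(\nu\|\mu)\Big].
$$

(a) Some channel and convex constraint set satisfy $C_\beta=\inf_\mu S_\beta(\mu)$ for all $\beta$. Whenever $\mu$ attains a finite infimum, $q_\beta=\mu\otimes\lambda$.

(b) If $p_t=\delta_{\nu_t}$ and $f_t=\Delta_{w_t}$ for densities $w_t$, then the same holds for an unconstrained channel.

## 4 The Augustin Center

We treat convex constraint sets above order one in §4.1 and below order one in §4.2. In §4.3 we introduce a moment hypothesis and deduce the results for unconstrained channels. In §4.4 we turn to the densities of the centers. The proofs are in Appendix C.

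### 4.1 Orders Greater Than One

**Theorem 2.** Let $1<a<b$.

(a) If $\mathcal A$ is convex and $C_\eta<\infty$ for an $\eta>b$, then there are numbers $E_\alpha\ge0$ such that

$$
D_1(q_\alpha\|q_\beta)\le C_\beta-C_\alpha+(s_\beta-s_\alpha)E_\alpha\qquad\forall\alpha,\beta\in[a,b].\tag{7}
$$

The energy of the centers on $[a,b]$ is at most $\dfrac{C_\eta}{2(a-1)^2(s_b-s_\eta)}$.

(b) Let $\mathcal Z$ be finite. Suppose that $f:[a,b]\to\mathbb R$ and $\mu:[a,b]\to\mathcal P(\mathcal Z)$ satisfy (7), in place of $C$ and $q$, for some numbers $E_\alpha\ge0$. Then for every sufficiently large $c$, some channel and convex constraint set realize $\mu$ and have $C_\alpha=c+f(\alpha)$ on $[a,b]$.

The capacity is a convex function of $s_\alpha$, and the right hand side of (7) is its height above a supporting line. The center can thus move only where the capacity is curved. In particular, it is constant on any open interval where the capacity is affine in $s_\alpha$.

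### 4.2 Orders Less Than One

**Theorem 3.** Let $b<1$. A curve on $[a,b]$ is realized by some channel and convex constraint set iff it is nonsingular and 1/2-Hölder. The capacity on $[a,b]$ can then be taken to be a constant multiple of $\sqrt{\tau_\alpha}$.

Thus even an analytic capacity gives the center no additional smoothness. The cause is the concave corner of $R\wedge\tau_\beta E$ in Lemma 4-(b). It lets an input distribution be optimal at one order and lose an amount proportional to $h$ at orders a distance $h$ away. That margin pays for a displacement of the center proportional to $\sqrt h$. Above order one, convexity excludes such corners.

### 4.3 A Moment Hypothesis and Unconstrained Channels

By (2), a finite capacity bounds the first moment of $D_\eta(W(x)\|\bar q)$ uniformly over $\mathcal A$, for some $\bar q$. A bound on a higher moment forces finite energy.

**Theorem 4.** Let $a<b<\eta$ with $\eta\ne1$. Put $k=2$ if $\eta<1$ and $k=3$ if $\eta>1$. Suppose that $\mathcal A$ is convex and that, for some probability measure $\bar q$,

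$$
M=\sup_{p\in\mathcal A}\sum_xp(x)\big[1+D_\eta(W(x)\|\bar q)\big]^k<\infty.\tag{8}
$$

Then $C_\alpha$ is Lipschitz on $[a,b]$, and the energy of the centers on $[a,b]$ is at most $KM$, where $K$ depends only on $a,b,\eta$.

If $C_{\eta,W}<\infty$, we can take $\bar q$ to be the unconstrained center. Then $M\le(1+C_{\eta,W})^k$ for every $\mathcal A$.

Near-optimal input distributions may have arbitrarily small masses. We therefore cannot use the estimates for the Augustin mean in [1, Lemmas 16, 17], which depend on the smallest mass. We use the following inequality instead.

**Lemma 7.** Let $r=q_{\alpha,p}$ and $\psi(\xi)=(\xi-1)D_\xi(W\|r|p)$. Let $0<\sigma<\beta\wedge1$ with $\beta\ne1$, and suppose that $\gamma=\alpha+\frac{1-\sigma}{\beta-\sigma}(\beta-\alpha)$ is positive. Then for some $\xi$ in the smallest interval containing $\alpha,\beta,\gamma$, and for all $q\in\mathcal P(\mathcal Y)$,

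$$
D_\beta(W\|q|p)\ge D_\beta(W\|r|p)+D_\sigma(r\|q)-\frac{(\beta-\alpha)^2}{2(\beta-\sigma)}\psi''(\xi).
$$

The next theorem shows that the conclusion of finite energy cannot be strengthened, even without a constraint.

**Theorem 5.** Let $\mu$ be a curve on $[a,b]$.

(a) If an unconstrained channel realizes $\mu$, then $\mathcal E(\mu)<\infty$.

(b) If $\mathcal E(\mu)<\infty$ and (5) holds for some $\eta>b$ and some $K$, then an unconstrained channel realizes $\mu$.

(c) If $b<1$, then an unconstrained channel realizes $\mu$ iff $\mu$ is nonsingular and $\mathcal E(\mu)<\infty$.

A continuous curve of strictly positive probability mass functions on a finite set satisfies (5) for every $\eta$. Indeed, $D_\eta$ is smooth on pairs of such functions and vanishes to second order on the diagonal. Theorems 2, 3, and 5 therefore give the table in §1.

### 4.4 The Densities and the Envelope of the Centers

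Let $\Lambda=\|\bigvee_{\alpha\in[a,b]}q_\alpha\|$ be the mass of the envelope of the centers. If it is finite, then the normalized envelope $q^*$ satisfies $q_\alpha\le\Lambda q^*$. This one output distribution then serves all the orders:

$$
\sup_{p\in\mathcal A}D_\alpha(W\|q^*|p)\le C_\alpha+\ln\Lambda\qquad\forall\alpha\in[a,b].
$$

**Theorem 6.** Let $\mathcal A$ be convex and $a<b<\eta$. The constants $K$ below depend only on $a,b,\eta$.

(a) Under the hypotheses of Theorem 2-(a) or of Theorem 4, $\Lambda$ is finite. The centers then have densities that are absolutely continuous in $\alpha\in[a,b]$ at every output point.

(b) If $a>1$ and $C_{\eta,W,\mathcal A}<\infty$, then $\Lambda\le1+K\sqrt{C_{\eta,W,\mathcal A}}$. If $\eta<1$ and $C_{\eta,W}<\infty$, then $\Lambda\le K(1+C_{\eta,W})$.

(c) Both growth rates are attained. For every positive integer $N$ there is an unconstrained channel with $\Lambda\ge N/2$ and $C_{\eta,W}\le KN^2$ if $a>1$, and one with $\Lambda\ge N/2$ and $C_{\eta,W}\le KN$ if $\eta<1$.

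## 5 The Cost Constrained Problem

For a single cost constraint, the moment hypothesis can be checked from the growth of the capacity in the cost. The proofs for this section are in Appendix D.

**Lemma 8.** Let $\eta$ and $k$ be as in Theorem 4. If $C_{\eta,W,\varrho}=O(\varrho^{1/k})$ as $\varrho\to\infty$, then (8) holds for every feasible cost constraint.

This covers the scalar Gaussian channel, whose capacity grows logarithmically in the cost [1, Example 4]. Without a growth condition, one cost constraint already produces curves that no unconstrained channel realizes; see Example 4.

**Theorem 7.** Let $b<1$, let $\nu:[0,1]\to\mathcal P(\mathcal Z)$ be a nonsingular curve of finite energy, and let $\varphi:[a,b]\to[0,1]$ be Lipschitz. Then a channel with a single cost constraint realizes $\alpha\mapsto\nu_{\varphi(\alpha)}$.

## 6 Examples

**Example 1 (A Jump at Order One).** The function $f_1$ equal to $1$ on $(0,1]$ and to $3$ on $(1,\infty)$ is admissible. By Theorem 1 it is a cost constrained Augustin capacity.

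To make the center jump too, let $f_0\equiv2$, $\nu_0=(\frac13,\frac23)$, and $\nu_1=(\frac23,\frac13)$. Apply Lemma 6 with $p_t=\delta_{\nu_t}$ for $t\in\{0,1\}$. We have $S_\beta\ge f_0(\beta)\vee f_1(\beta)$, and all divergences between $\nu_0$ and $\nu_1$ are at most $\ln2<1$. Hence

$$
(C_\beta,q_\beta)=\begin{cases}(2,\ \nu_0\otimes\lambda)&\beta\le1,\\(3,\ \nu_1\otimes\lambda)&\beta>1.\end{cases}
$$

**Example 2 (Centers That Are Not Monotone).** Let $\mu_\alpha$ be Gaussian with mean $\alpha$ and unit variance. Then $D_\eta(\mu_\alpha\|\mu_\beta)=\frac\eta2(\alpha-\beta)^2$ and $H^2(\mu_\alpha,\mu_\beta)=2-2e^{-(\alpha-\beta)^2/8}$. By Theorem 5-(b), an unconstrained channel realizes this curve on any $[a,b]$. The likelihood ratio of any two distinct members is unbounded. Thus no multiple of one center dominates another, and [2, Conjecture 1] is false.

**Example 3 (Rough Centers Below Order One).** Let $b<1$. Theorem 3 realizes the Bernoulli distributions with parameter

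$$
\tfrac12+\tfrac1{10}\sum\nolimits_{j\ge1}2^{-j/2}\cos(2^j\alpha).
$$

This function is 1/2-Hölder and nowhere differentiable [14].

Next, let $\mu_\alpha$ have the density $\frac14\ln^2|z-\alpha|$ on $|z-\alpha|<1$. This curve is nonsingular. It is also 1/2-Hölder, because

$$
4H^2(\mu_\alpha,\mu_{\alpha+h})\le\int_{\mathbb R}\big(\ln|z|-\ln|z-h|\big)^2dz=|h|\int_{\mathbb R}\ln^2|1-1/z|\,dz.
$$

So Theorem 3 realizes it. The envelope gives each subinterval of $[a,b]$ of length $h$ a mass of at least $\frac h4\ln^2h$. Summing over finer and finer partitions shows that $\Lambda=\infty$.

**Example 4 (Infinite Length Under One Cost Constraint).** Let $b<1$, and let $\nu_\theta$ be Gaussian with mean $\theta^{2/3}$ and unit variance. This curve has finite energy because $\int_0^1\theta^{-2/3}d\theta<\infty$. Let $\varphi$ consist of disjoint triangular bumps with slopes $\pm1$ and heights $cj^{-3/2}$, $j\ge1$, for a small $c>0$. Theorem 7 realizes $\nu_{\varphi(\alpha)}$. The $j$th bump contributes at least a constant times $1/j$ to the Hellinger length. The length is therefore infinite, and so is the energy.

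## 7 Discussion

The inverse problems show which general results on the order dependence can still be improved. For arbitrary constraint sets, nothing but positivity can be added to the properties of the capacity in [1]. The modulus of continuity of the center on compact intervals below one is also exact. Above order one, and for unconstrained channels, the center has the stronger property of finite energy wherever the capacity is finite beyond the interval.

Three problems are not settled here. We do not characterize the unconstrained capacity functions. Above order one, our sufficient conditions for a curve require either a finite set or (5). For finitely many cost constraints below order one, the realizable curves lie between the classes of Theorems 7 and 3, and we do not identify them exactly.

## Appendix

### A. Proofs of the Preliminary Lemmas

**Proof of Lemma 2.** Suppose that $\mathcal E(\mu)<\infty$. By the Cauchy-Schwarz inequality, the Hellinger increments over disjoint intervals of total length $l$ sum to at most $\sqrt{l\,\mathcal E(\mu)}$. The curve is thus absolutely continuous for $H$. In particular, it is dominated by $\nu=\sum_{i\ge1}2^{-i}\mu_{\alpha_i}$ for a dense sequence $\{\alpha_i\}$.

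Then $h_\alpha=\sqrt{d\mu_\alpha/d\nu}$ is an absolutely continuous curve in the Hilbert space $L^2(\nu)$. It is therefore the integral of its derivative $\dot h$ [12, §1.1]. Fatou's lemma along dyadic partitions gives $\int_a^b\|\dot h_t\|_2^2\,dt\le\mathcal E(\mu)$, and the Cauchy-Schwarz inequality gives the reverse.

(a) Choose a jointly measurable version of $\dot h$. By Fubini's theorem, $h_a(z)+\int_a^\alpha\dot h_t(z)\,dt$ is a version of $h_\alpha$ that is absolutely continuous in $\alpha$ for almost every $z$. Set it to zero for the remaining $z$. Its square is the required density, and

$$
\sup_\alpha h_\alpha^2\le h_a^2+\int_a^b(2h_t\dot h_t)^+dt.
$$

Since $\|h_t\|_2=1$, we have $\int h_t\dot h_t\,d\nu=0$ for almost every $t$. Hence $\int(2h_t\dot h_t)^+d\nu=\int|h_t\dot h_t|\,d\nu\le\|\dot h_t\|_2$. Integrating over $t$ gives the bound.

(b) Let $m(t)$ be the supremum of the averages of $\|\dot h\|_2$ over the subintervals of $[a,b]$ containing $t$. The Hardy-Littlewood maximal theorem [13] gives $m\in L^2[a,b]$. Define $g$ by $g''=2Km^2$ and $g'(a)=0$. Put $v_t=g'(t)$ and $u_t=g(t)-tg'(t)$, with $g(a)$ large enough that all $u_t\ge0$. Between $t$ and $\beta\ne t$ we have $m\ge H(\mu_t,\mu_\beta)/|\beta-t|$. Therefore

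$$
g(\beta)-u_t-v_t\beta=\int_t^\beta(\beta-\xi)g''(\xi)\,d\xi\ge KH^2(\mu_t,\mu_\beta).
$$

Finally, $g(\beta)=u_\beta+v_\beta\beta$.

(c) The continuous function $H^2(\mu_\alpha,\mu_\beta)$ has a maximum less than $2$ on $[a,b]^2$. Apply the second inequality in (3). ∎

**Proof of Lemma 3.** Let $g$ be the density of the absolutely continuous part of $q$ with respect to $\nu\otimes\lambda$. For $\beta\ne1$, Tonelli's theorem gives

$$
\int_0^1e^{(\beta-1)D_\beta(\nu\otimes w^x\|q)}dx=\int w^\beta d\lambda\int g^{1-\beta}d(\nu\otimes\lambda)=e^{(\beta-1)[\Delta_w(\beta)+D_\beta(\nu\otimes\lambda\|q)]}.
$$

For either sign of $\beta-1$, the supremum over $x$ is thus at least $\Delta_w(\beta)+D_\beta(\nu\otimes\lambda\|q)$. Marginalization gives the claim. The case $\beta=1$ follows from monotonicity and left continuity in the order. ∎

**Proof of Lemma 4.** (a) Let $\Phi$ be the standard normal distribution function. Take $w(y)=\exp(u-v+\sqrt{2v}\,\Phi^{-1}(e^uy))$ on $(0,e^{-u})$ and zero elsewhere. Then $\int w^\beta d\lambda=e^{(\beta-1)(u+v\beta)}$.

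(b) Take $w=e^{-E}+(1-e^{-E})e^R\mathbf 1_{[0,e^{-R})}$. The upper bound follows from $e^{-E}\le w\le e^R$. The lower bound follows from $\int w^\beta d\lambda\le e^{-\beta E}+e^{-(1-\beta)R}$.

(c) Take $w=1-e^{-E}+e^{R-E}\mathbf 1_{[0,e^{-R})}$. The bound for $\beta<1$ follows from $w\ge1/2$. For $\beta>1$ we have $\Delta_w(\beta)=s_\beta\ln\|w\|_\beta$ and $e^{R/s_\beta-E}\le\|w\|_\beta\le1+e^{R/s_\beta-E}$. ∎

### B. Proofs on the Augustin Capacity

**Proof of Lemma 5.** We may assume that $z>0$.

*The case $\alpha<1$.* Choose $R\in(z,f(\alpha))$ and put $E=R/\tau_\alpha$. The monotonicity of $f$ and of $f/\tau$ gives $f(\beta)\ge R\wedge\tau_\beta E$ for all $\beta$. Use Lemma 4-(b) with parameters $(nR,nE)$ and take $\epsilon=1/n$, for a large $n$.

*The case $\alpha=1$.* By lower semicontinuity, $f(\alpha')>z$ for some $\alpha'<1$. Apply the first case at $\alpha'$, and recall that $\Delta_w$ is nondecreasing.

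*The case $\alpha>1$.* Put $G(u)=uf(1+u)$, which is convex. In the variable $s=s_\beta$ we have $f(\beta)=(s-1)G(\frac1{s-1})$. This is a convex, lower semicontinuous, nonincreasing function of $s\in(1,\infty)$. It is thus the supremum of its nonincreasing affine minorants. Hence there are $R$ and $E\ge0$ with

$$
R-s_\beta E\le f(\beta)\quad\forall\beta>1,\qquad R-s_\alpha E>z.
$$

Increasing $E$ slightly, we may assume that $E>0$. Define $\alpha_0\in(1,\alpha)$ by $s_{\alpha_0}=R/E$. For large $n$, let $w$ be given by Lemma 4-(c) with parameters $(nR,nE)$. That lemma and the monotonicity of $\Delta_w$ give

$$
\Delta_w(\beta)\le\begin{cases}nf(\beta)+s_{\alpha_0}\ln2&\beta\ge\alpha_0,\\(s_{\alpha_0}\wedge\tau_\beta)\ln2&\beta\le\alpha_0.\end{cases}
$$

Admissibility gives $f(\beta)\ge(1\wedge\tau_\beta)f(1/2)$, and $f(1/2)>0$. So $\Delta_w\le(n+K)f$ for a $K$ independent of $n$. Also $\Delta_w(\alpha)\ge n(R-s_\alpha E)$. Take $\epsilon=1/(n+K)$ with $n$ large. ∎

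**Proof of Theorem 1.** Taking $\varrho=1$ shows that (ii) implies (i).

Assume (i). If $C_\alpha=0$ at one order, then $W$ is constant on the support of each $p\in\mathcal A$, so the capacity vanishes at all orders. Otherwise it is admissible by Lemma 1-(c). This proves (iii).

Assume (iii). Let the inputs be the triples $(w,x,c)$ with $x\in[0,1)$, $c\ge0$, and $\Delta_w\le cf$ on $\mathbb R_+$. Such an input has the output distribution $w^x$ and the cost $c$. Choosing $q=\lambda$ gives $C_{\alpha,W,\varrho}\le\varrho f(\alpha)$, which settles the case $f\equiv0$.

Otherwise let $z<f(\alpha)$, and take $(w,\epsilon)$ from Lemma 5 with $\epsilon\le1/\varrho$. Let $p_x$ put mass $\epsilon\varrho$ on $(w,x,1/\epsilon)$ and the rest on $(1,0,0)$. Its expected cost is $\varrho$. Lemma 3 with a one-point $\mathcal Z$ gives $\sup_xD_\alpha(W\|q|p_x)\ge\varrho z$ for every $q$. Hence $C_{\alpha,W,\varrho}\ge\varrho z$ by (2), and (ii) follows. ∎

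**Proof of Lemma 6.** (a) Let the inputs be all triples $(\nu,w,x)$, with output distributions $\nu\otimes w^x$. Let $\mathcal A$ be the convex hull of the distributions

$$
\sum_\nu p_t(\nu)\big[(1-\epsilon)\delta_{(\nu,1,0)}+\epsilon\,\delta_{(\nu,w,x_\nu)}\big],
$$

where $t$ and the shifts $x_\nu$ are arbitrary, $\epsilon\in(0,1]$, and $\epsilon\Delta_w\le f_t$. Then

$$
\sup_{p\in\mathcal A}D_\beta(W\|\mu\otimes\lambda|p)\le S_\beta(\mu),\qquad\sup_{p\in\mathcal A}D_\beta(W\|q|p)\ge S_\beta(q_{\mathcal Z})
$$

for all $\mu$ and $q$. The first inequality follows from (6). The second follows by applying Lemma 3 to each term and then Lemma 5 to $f_t$. Lemma 1-(b) now gives both assertions.

(b) Use the inputs $(t,x)$ with output distributions $\nu_t\otimes w_t^x$ and no constraint. The same two inequalities follow from (6) and Lemma 3. ∎

### C. Proofs on the Augustin Center

**Proof of Theorem 2.** (a) Fix $\alpha\in[a,b]$ and choose $p_n\in\mathcal A$ with $I_\alpha(p_n;W)\to C_\alpha$. Let $r_n$ and $V_n$ be as in Lemma 1-(a), and put $e_n=D_1(V_n\|W|p_n)<\infty$. For $\beta\in(1,\eta]$, inequality (4) and Lemma 1-(a) give

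$$
\begin{aligned}
C_\beta\ge D_\beta(W\|q_\beta|p_n)&\ge D_1(V_n\|q_\beta|p_n)-s_\beta e_n\\
&=I_1(p_n;V_n)+D_1(r_n\|q_\beta)-s_\beta e_n\\
&=I_\alpha(p_n;W)+(s_\alpha-s_\beta)e_n+D_1(r_n\|q_\beta).
\end{aligned}
$$

Taking $\beta=\eta$ shows that $e_n\le C_\eta/(s_\alpha-s_\eta)$. Let $E_\alpha$ be a subsequential limit of $e_n$. Since $\|r_n-q_\alpha\|\to0$, lower semicontinuity gives (7).

For $\alpha<\beta$, add (7) to the same inequality with the orders exchanged. By (3),

$$
2H^2(q_\alpha,q_\beta)\le(s_\alpha-s_\beta)(E_\beta-E_\alpha)=\frac{(\beta-\alpha)(E_\beta-E_\alpha)}{(\alpha-1)(\beta-1)}.\tag{9}
$$

Thus $E_\alpha$ is nondecreasing. The sums defining the energy telescope to at most $E_b/(2(a-1)^2)$.

(b) As in (9), $E_t$ is nondecreasing, hence bounded. Then (7) shows that $f$ is bounded. For $t\in[a,b]$, let $p_t$ give mass $\mu_t(z)$ to the measure $\delta_z$. Put $f_t=1$ on $(0,1]$ and

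$$
f_t(\beta)=1\vee\big[c+f(t)-\hbar(\mu_t)-(s_\beta-s_t)E_t\big]\qquad(\beta>1).
$$

This function is admissible, because $s_\beta$ decreases and $(\beta-1)s_\beta=\beta$. For large $c$, the bracket exceeds one for all $t,\beta\in[a,b]$. Since $D_\beta(\delta_z\|\mu)=-\ln\mu(z)$, we get

$$
S_\beta(\mu)=c+\sup_t\big[f(t)-(s_\beta-s_t)E_t+D_1(\mu_t\|\mu)\big]\qquad\forall\beta\in[a,b].
$$

The choice $t=\beta$ gives $S_\beta\ge c+f(\beta)$, and the hypothesis gives equality at $\mu_\beta$. At the uniform distribution, $S_\eta$ is finite for every $\eta$. Apply Lemma 6-(a). ∎

**Proof of Theorem 3.** If $\mu$ is realized and $\alpha<\beta$, then (3) and Lemma 1-(c,d) give

$$
aH^2(\mu_\alpha,\mu_\beta)\le D_\alpha(\mu_\alpha\|\mu_\beta)\le C_\beta-C_\alpha\le(\tau_\beta/\tau_\alpha-1)C_b.
$$

So $\mu$ is 1/2-Hölder. It is nonsingular because these divergences are finite.

For the converse, define the admissible functions $g_t(\beta)=\sqrt{\tau_t}\wedge(\tau_\beta/\sqrt{\tau_t})$ for $t\in[a,b]$. Since $(\ln\tau)'\ge4$, for $t,\beta\in[a,b]$ we have

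$$
g_\beta(\beta)-g_t(\beta)=\sqrt{\tau_\beta}\Big(1-e^{-|\ln\tau_t-\ln\tau_\beta|/2}\Big)\ge\tfrac12\sqrt{\tau_a}\,|t-\beta|.\tag{10}
$$

Lemma 2-(c) gives $D_b(\mu_t\|\mu_\beta)\le K|t-\beta|$. Apply Lemma 6-(a) with $p_t=\delta_{\mu_t}$ and $f_t=ng_t$, where $n=2K/\sqrt{\tau_a}$. For $\beta\in[a,b]$, the choice $t=\beta$ gives $S_\beta\ge n\sqrt{\tau_\beta}$. By (10), equality holds at $\mu_\beta$. ∎

**Proof of Lemma 7.** We may assume that $D_\beta(W\|q|p)<\infty$. Use the notation of Lemma 1-(a), and put $\psi_x(\xi)=\ln\int\ell_x^\xi\,dr$. These functions are smooth on $\mathbb R_+$ because $\ell_x$ is bounded, and $\psi=\sum_xp(x)\psi_x$.

Let $g$ be the density of the absolutely continuous part of $q$ with respect to $r$. Put $B_x=\int g^{1-\sigma}dV(x)>0$. The identity $\sum_xp(x)V(x)=r$ and Jensen's inequality give

$$
\sum_xp(x)\ln B_x\le\ln\int g^{1-\sigma}dr=-(1-\sigma)D_\sigma(r\|q).\tag{11}
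$$

Let $\theta=\frac{1-\beta}{1-\sigma}$. Then $\beta=\theta\alpha+(1-\theta)\gamma$, and $r$-almost everywhere on $\{\ell_x>0\}$,

$$
\ell_x^\beta g^{1-\beta}=(\ell_x^\alpha g^{1-\sigma})^\theta(\ell_x^\gamma)^{1-\theta}.
$$

If $\beta<1$, then $0<\theta<1$ and we apply Hölder's inequality. If $\beta>1$, then $\theta<0$ and $g>0$ on this set, and we apply the reverse Hölder inequality. After division by $\beta-1$, both cases give

$$
D_\beta(W(x)\|q)\ge\frac{\theta\psi_x(\alpha)+(1-\theta)\psi_x(\gamma)}{\beta-1}-\frac{\ln B_x}{1-\sigma}.\tag{12}
$$

The remainder formula for linear interpolation, which also holds for extrapolation, provides a $\xi$ in the stated interval with

$$
\theta\psi(\alpha)+(1-\theta)\psi(\gamma)-\psi(\beta)=\tfrac12(\beta-\alpha)(\gamma-\beta)\psi''(\xi)=\frac{(1-\beta)(\beta-\alpha)^2}{2(\beta-\sigma)}\psi''(\xi).
$$

Average (12) over $p$, and use this identity and (11). ∎

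**Proof of Theorem 4.** Decreasing $a$ if necessary, assume that $a<1$. Throughout, $K$ depends only on $a,b,\eta$. Fix $\alpha\in[a,b]$ and $p\in\mathcal A$, and keep the notation $r,\ell_x,V,\psi_x,\psi$ of the preceding proof.

*(i) The moment bound passes from $\bar q$ to $r$.* This step uses a weak triangle inequality for the Rényi divergence, of the kind in [11]. Put $\zeta=\alpha+1-\alpha/\eta$. Then $\zeta>\alpha$ and $\zeta-1=\alpha(\eta-1)/\eta$.

Let $\bar g$ be the density of the absolutely continuous part of $\bar q$ with respect to $r$. Put $A_x=\int\bar g\,dV(x)>0$, so that $\sum_xp(x)A_x\le1$. Apply Hölder's inequality to

$$
\ell_x^\zeta=(\ell_x^\eta\bar g^{1-\eta})^{1/\eta}(\ell_x^\alpha\bar g)^{1-1/\eta}\quad(\eta>1),\qquad\ell_x^\eta\bar g^{1-\eta}=(\ell_x^\zeta)^\eta(\ell_x^\alpha\bar g)^{1-\eta}\quad(\eta<1).
$$

Both cases give

$$
\alpha D_\zeta(W(x)\|r)\le D_\eta(W(x)\|\bar q)+(\alpha-1)D_\alpha(W(x)\|r)+\ln A_x.
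$$

Since $0\le D_\alpha(W(x)\|r)\le D_\zeta(W(x)\|r)<\infty$, it follows that

$$
(\alpha\wedge1)D_\zeta(W(x)\|r)\le D_\eta(W(x)\|\bar q)+\ln A_x.
$$

Put $G_x=1+D_\zeta(W(x)\|r)$. Using $(\ln^+A)^k\le k!\,A$ and $M\ge1$, we obtain

$$
\sum_xp(x)G_x^k\le KM.\tag{13}
$$

*(ii) The derivatives in the order are bounded.* Choose $\delta>0$ with $3\delta\le a$ and $2\delta\le1-b/\eta$. If $\eta>1$, require also $\delta\le a(1-1/\eta)$. Then $J=[2\delta,\zeta-\delta]$ contains $[\alpha-\delta,\alpha+\delta]$. It contains $1$ if $\eta>1$, and it lies below $1-\delta$ if $\eta<1$.

On $(0,\zeta]$ we have $|\psi_x|\le(b+1)G_x$. For $\xi\in J$, consider $L=\ln\ell_x$ under the probability measure $\ell_x^\xi e^{-\psi_x(\xi)}r$. It satisfies

$$
\mathbf E\,e^{\delta|L|}\le e^{\psi_x(\xi+\delta)-\psi_x(\xi)}+e^{\psi_x(\xi-\delta)-\psi_x(\xi)}\le2e^{2(b+1)G_x}.
$$

By Markov's inequality, $\delta|L|$ exceeds $2(b+1)G_x+u$ with probability at most $2e^{-u}$. Hence $\mathbf E|L|^j\le KG_x^j$ for $1\le j\le k$. The derivative $\psi_x^{(j)}(\xi)$ is the $j$th cumulant of $L$. So (13) gives $|\psi^{(j)}|\le KM$ on $J$ for $0\le j\le k$.

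Let $F(\beta)=D_\beta(W\|r|p)$. If $\eta<1$, write $F(\beta)=\psi(\beta)/(\beta-1)$. If $\eta>1$, use $\psi(1)=0$ to write $F(\beta)=\int_0^1\psi'(1+u(\beta-1))\,du$. In both cases $|F'|\le KM$ and $|F''|\le KM$ on $J$.

*(iii) Passage to the centers.* Let $\sigma=a/2$, and let $\beta\in[a,b]$ satisfy $|\beta-\alpha|<\sigma\delta$. Then $\beta$ and the $\gamma$ of Lemma 7 are within $\delta$ of $\alpha$. That lemma, Taylor's theorem for $F$, and (3) give

$$
D_\beta(W\|q|p)\ge I_\alpha(p;W)+F'(\alpha)(\beta-\alpha)+\sigma H^2(r,q)-KM(\beta-\alpha)^2
$$

for all $q$ and $\beta\ne1$. The case $\beta=1$ follows by taking a limit from below.

The capacities on $[a,b]$ are at most $M$, so the centers exist. Take $q=q_\beta$, which makes the left hand side at most $C_\beta$. Let $p$ run through a sequence along which $I_\alpha(p;W)\to C_\alpha$ and $F'(\alpha)$ converges to some $m_\alpha$. Then $|m_\alpha|\le KM$, and Lemma 1-(b) gives

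$$
\sigma H^2(q_\alpha,q_\beta)\le C_\beta-C_\alpha-m_\alpha(\beta-\alpha)+KM(\beta-\alpha)^2.\tag{14}
$$

This holds for all $\alpha,\beta\in[a,b]$ with $|\beta-\alpha|<\sigma\delta$, so $C_\alpha$ is Lipschitz. For such $\alpha<\beta$, add (14) to the same inequality with the orders exchanged:

$$
2\sigma\frac{H^2(q_\alpha,q_\beta)}{\beta-\alpha}\le m_\beta-m_\alpha+KM(\beta-\alpha).
$$

Summing over any sufficiently fine partition bounds the energy by $KM$. ∎

**Proof of Theorem 5.** (a) Choose $\eta>b$ with $\eta\ne1$ and $C_{\eta,W}<\infty$. Apply Theorem 4 with $\bar q=q_\eta$.

(b) Apply Lemma 2-(b) with the constant in (5). By Lemma 4-(a), there are densities with $\Delta_{w_t}(\beta)=1+u_t+v_t\beta$. Use Lemma 6-(b) with $\nu_t=\mu_t$. For $\beta\in[a,b]$, the choice $t=\beta$ gives $S_\beta\ge1+u_\beta+v_\beta\beta$. Equality holds at $\mu_\beta$, because $D_\beta(\mu_t\|\mu_\beta)\le KH^2(\mu_t,\mu_\beta)$. Moreover, $S_\eta(\mu_a)<\infty$ by (5).

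(c) Necessity follows from part (a) and Theorem 3. Sufficiency follows from part (b) and Lemma 2-(c) with an $\eta\in(b,1)$. ∎

**Proof of Theorem 6.** Parts (a) and (b) follow from Lemma 2-(a) and the energy bounds in Theorems 2 and 4.

For (c), let $\mathcal Z=\{1,\dots,N\}$ and $t_i=a+(b-a)i/N$. Apply Lemma 6-(b) with $\nu_i=\delta_i$ and densities $w_i$ chosen below. Then $S_\beta(\mu)=\max_i[\Delta_{w_i}(\beta)-\ln\mu(i)]$. Its minimum is $\ln\sum_ie^{\Delta_{w_i}(\beta)}$, attained at $\mu_\beta(i)\propto e^{\Delta_{w_i}(\beta)}$. It suffices to arrange that

$$
\Delta_{w_i}(t_i)-\Delta_{w_j}(t_i)\ge2|i-j|\qquad\forall i\ne j.\tag{15}
$$

Indeed, (15) gives $\mu_{t_i}(i)\ge(1+2\sum_{m\ge1}e^{-2m})^{-1}\ge1/2$, and hence $\Lambda\ge N/2$.

If $a>1$, take $\Delta_{w_i}(\beta)=n(b^2-t_i^2+2t_i\beta)$ from Lemma 4-(a), with $n=2N^2/(b-a)^2$. The left hand side of (15) is $2(i-j)^2$, and $C_{\eta,W}\le\ln N+n(b^2+\eta^2)$.

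If $\eta<1$, take $w_i$ from Lemma 4-(b) with $R=n\sqrt{\tau_{t_i}}$ and $E=n/\sqrt{\tau_{t_i}}$. By (10), the left hand side of (15) is at least $\frac n2\sqrt{\tau_a}\,|t_i-t_j|-\frac{\ln2}{1-b}$. Thus $n=KN$ suffices, and $C_{\eta,W}\le\ln N+n\sqrt{\tau_b}$. ∎

### D. Proofs on the Cost Constrained Problem

**Proof of Lemma 8.** For $j\ge1$, restrict $W$ to $\{x:\rho(x)\le2^j\}$. Let $q^{(j)}$ be the unconstrained order $\eta$ center of the restriction, or any probability measure if this set is empty. Put $\bar q=\sum_j2^{-j}q^{(j)}$. If $\rho(x)\le2^j$, then

$$
D_\eta(W(x)\|\bar q)\le C_{\eta,W,2^j}+j\ln2.
$$

Choosing the least such $j$ gives $[1+D_\eta(W(x)\|\bar q)]^k\le K(1+\rho(x))$. Hence $M\le K(1+\varrho)$. ∎

**Proof of Theorem 7.** By Lemma 2-(b,c), there are bounded families $u_t,v_t\ge0$ such that $g(\theta)=u_\theta+v_\theta\theta$ satisfies

$$
u_t+v_t\theta+D_b(\nu_t\|\nu_\theta)\le g(\theta)\qquad\forall t,\theta\in[0,1].\tag{16}
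$$

Let $A\ge2$ exceed the Lipschitz constant of $\varphi$. Put $f(\beta)=A(1+\beta)-\varphi(\beta)$ on $[a,b]$, and extend $f$ continuously by constants. Then $0\le(\ln f)'\le4$ almost everywhere, so $f$ is admissible.

Let the inputs be the quadruples $(t,w,x,c)$ with $c\ge0$ and

$$
\Delta_w(\beta)\le u_t+v_tA(1+\beta)+cf(\beta)\qquad\forall\beta\in[a,b].
$$

Such an input has the output distribution $\nu_t\otimes w^x$ and the cost $v_t+c$. Choose $\varrho>\sup_tv_t$.

Fix $\beta\in[a,b]$ and put $\theta=\varphi(\beta)$, so that $A(1+\beta)=f(\beta)+\theta$. By (6) and (16), every input satisfies

$$
D_\beta(\nu_t\otimes w^x\|\nu_\theta\otimes\lambda)\le g(\theta)+(v_t+c)f(\beta).
$$

Hence $D_\beta(W\|\nu_\theta\otimes\lambda|p)\le g(\theta)+\varrho f(\beta)$ for every $p$ meeting the cost constraint.

For the reverse bound, let $z<f(\beta)$ and take $(w,\epsilon)$ from Lemma 5, with $\epsilon$ so small that $\pi=\epsilon(\varrho-v_\theta)\le1$. Take $\tilde w$ from Lemma 4-(a) with $\Delta_{\tilde w}(\xi)=u_\theta+v_\theta A(1+\xi)$. Put mass $\pi$ on $(\theta,w,x,1/\epsilon)$ and mass $1-\pi$ on $(\theta,\tilde w,\tilde x,0)$. The expected cost is $\varrho$ for all shifts $x,\tilde x$. Lemma 3 and (2) give

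$$
C_{\beta,W,\varrho}\ge(1-\pi)\big[g(\theta)+v_\theta f(\beta)\big]+(\varrho-v_\theta)z.
$$

Letting $\epsilon\downarrow0$ and $z\uparrow f(\beta)$ shows that $C_{\beta,W,\varrho}=g(\theta)+\varrho f(\beta)$. By Lemma 1-(b), the center is $\nu_{\varphi(\beta)}\otimes\lambda$. ∎
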